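# On topological obstructions to integrability in the optimal control of an inverted pendulum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a pendulum controlled by an unrestricted horizontal acceleration of its pivot. Its rod cannot touch the horizontal plane from above without crossing it, a fact that Polekhin used as an obstruction to global stabilization. We show that the same fact makes the extremals of optimal control problems chaotic. Let the running cost $L$ be any polynomial of degree two in the velocity and the control, with smooth position-dependent coefficients and a positive definite quadratic part. For both the planar and the spherical pendulum, every level $H=h>-\min L$ of the Pontryagin Hamiltonian carries an invariant probability measure of positive entropy. In the planar case the measure can be taken with compact support, and for analytic costs there is no additional analytic first integral. The cause is the topology of the space of controlled motions. For the spherical pendulum, the motions from the hanging rest state to itself form a space homotopy equivalent to the loop space of $S^2\vee S^3$, whose Betti numbers are the Fibonacci numbers. The results also hold for a pendulum on a cart whose position and velocity are neither prescribed nor penalized.

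## 1. Introduction

A control system can have a simple configuration space and a complicated space of motions. The inverted pendulum turns out to be such a system, for the same reason that makes it hard to stabilize.

A closed configuration space prevents global stabilization by continuous autonomous feedback [1]. Polekhin [2] found a different obstruction for a pendulum whose pivot moves horizontally. A horizontal rod with no vertical velocity starts to fall, whatever the control does. By the Ważewski method [3], a Lipschitz feedback that stabilizes the upright position with a Lyapunov function therefore leaves a solution that neither falls nor approaches this position.

In passing, [2] compares the obstruction of [1] with topological obstructions to integrability. The latter require a complicated configuration space, such as a surface of genus greater than one [4] or a manifold whose loop space has exponentially growing homology [5, 6]. They say nothing about a circle or a sphere.

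This suggests two questions. What does the restriction at the horizontal position do to the topology of the space of *all* controlled motions between two states? And is it an obstruction to integrability of the Hamiltonian system of optimal control?

If the control fields alone are bracket generating, the space of motions, suitably topologized, has the homotopy type of the ordinary loop space [7, 8, 9]. This can fail when the sign of the control is restricted, as for locally convex curves [10, 11]. A general theory of homotopy through trajectories is given in [12]. For the planar pendulum, the solution set of the regulator problem is studied in [13]. Multiple swing-up solutions have been found numerically [14, 15], and persistent homology has been used to sort computed solutions [16]. To our knowledge, neither question has been answered.

We show that the sequence of passes of the planar pendulum over the top is a homotopy invariant in which opposite passes do not cancel. For the spherical pendulum the space of motions is connected, and we determine its homotopy type. Its Betti numbers are $1,1,2,3,5,8,\dots$, whereas those of the loop space of $S^2$ all equal $1$. In both cases we deduce positive entropy for all the costs and energy levels described in the abstract. No small parameter and no symmetry of the cost are needed.

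In the planar case we minimize in homotopy classes, as has been done for the $n$-centre problem [17] and for second order Lagrangians [18]. In the spherical case we follow the passage from homology to entropy developed for geodesic flows [5, 6, 19]. Our energy levels are not compact, so this requires an a priori estimate that keeps the entropy from escaping to infinity.

Section 2 treats the planar pendulum and contains the lemmas common to all cases. Section 3 treats the spherical pendulum and the pendulum on a cart.

## 2. Simple inverted pendulum

Let $r\in S^d\subset\mathbb R^{d+1}$ be the direction of the rod, $v=\dot r$, $\mathbf e$ the upward unit vector, and $z=\langle r,\mathbf e\rangle$. The mass, the length and gravity equal $1$. If $u\perp\mathbf e$ is the acceleration of the pivot, then

$$\ddot r=-\mathbf e-u+\lambda r,\qquad \lambda=z+\langle u,r\rangle-|v|^2. \tag{1}$$

For $d=1$ and $r=(\cos q,\sin q)$ this is the system $\ddot q=u\sin q-\cos q$ of [2]. The lemmas of this section hold for $d=1,2$, and the theorems concern $d=1$.

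We call $\{z=0\}$ the *horizon*, and denote the hanging and upright rest states by $a$ and $b$. The vertical component of (1) is

$$\ddot z=-1+\lambda z. \tag{2}$$

Fix a finite atlas of $S^d$ whose charts extend beyond their closures. In each chart

$$\dot q=v,\qquad \dot v=\alpha(q,v)+B(q)u,\qquad |B^{\mathsf T}\eta|\ge c\,|z|\,|\eta|\ \text{ for all }\eta, \tag{3}$$

where $\alpha$ is a polynomial of degree at most two in $v$. The positive constants $c,C$ may change from line to line.

A *motion* is a solution on an interval $[0,T]$, $T>0$, with $u\in L^2$. Velocities stay bounded when $T$ and $\|u\|_{L^2}$ are bounded. Thus motions are parametrized by the initial state, $T$, and the rescaled control in $L^2([0,1],\mathbb R^d)$, and we use the product topology. Concatenation $*$, restriction and time reversal are continuous. We write $\mathcal M(x,y)$ for the space of motions from the state $x$ to the state $y$.

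Motions *converge weakly* if the initial states and durations converge and the rescaled controls converge weakly. Since the system is affine in $u$, the states then converge uniformly in rescaled time.

**Lemma 2.1.** *Along any motion the following hold.*

*(a) If $z(t_0)=\dot z(t_0)=0$, then $z(t)<0$ for $t\ne t_0$ near $t_0$. In particular, $z$ has finitely many zeros.*

*(b) If $t_1<t_2$ are zeros of $z$ and $z\le0$ between them, then $(t_2-t_1)\int_{t_1}^{t_2}|\lambda|\,dt\ge1$.*

*(c) The differential of the final state with respect to $u$ is surjective.*

*Proof.* In (a), equation (2) gives

$$z(t)=-\tfrac12(t-t_0)^2+\int_{t_0}^t(t-s)\lambda z\,ds.$$

The integral is $o((t-t_0)^2)$, because $z(s)=O(|s-t_0|)$.

For (b), multiply (2) by $z$ and integrate over $[t_1,t_2]$:

$$0<\int\dot z^2=\int z-\int\lambda z^2\le(t_2-t_1)\int|\lambda|\int\dot z^2 .$$

In (c), a covector annihilating the image gives a solution $(\xi,\eta)$ of the homogeneous adjoint equation with $B^{\mathsf T}\eta\equiv0$. By (3) and (a), $\eta\equiv0$. Then $\dot\eta=-\xi-\alpha_v^{\mathsf T}\eta$ gives $\xi\equiv0$. ∎

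Part (a) is the observation on which [2] rests. By (c), each $\mathcal M(x,y)$ is a smooth Hilbert manifold.

Consider a motion whose ends are off the horizon. An *excursion* is a component $(t',t'')$ of $\{t:z(t)>0\}$ that contains neither $0$ nor $T$. Its *letter* is the class of $(r(t'),r(t''))$ in

$$Y=(S^{d-1}\times S^{d-1})/\text{diagonal}.$$

Let $J(Y)$ be the James construction [20], the free topological monoid on $Y$ with the collapsed diagonal as unit. The *word* $\Theta(\gamma)\in J(Y)$ of a motion $\gamma$ is the product of its letters in the order of time.

For $d=1$, $J(Y)$ is the discrete set of words in two letters, and $\Theta$ lists the clockwise and counterclockwise passes over the top.

**Lemma 2.2.** *If $\gamma_n\to\gamma$ weakly and the ends of $\gamma$ are off the horizon, then $\Theta(\gamma_n)\to\Theta(\gamma)$. In particular, $\Theta$ is continuous.*

*Proof.* We have $z_n\to z$ in $C^1$, and $\lambda_n$ is bounded in $L^1$. By Lemma 2.1(a), the ends of an excursion are simple zeros. So each excursion of $\gamma$ is the limit of exactly one excursion of $\gamma_n$.

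Any other excursion of $\gamma_n$ shrinks to a double zero of $z$, and its letter tends to the unit. By Lemma 2.1(b), for large $n$ there is at most one such excursion near each double zero. Thus $\Theta(\gamma_n)$ is a product of a fixed number of convergent factors, and the limit is $\Theta(\gamma)$. ∎

Throughout the paper, the cost $L(r,v,u)$ and the number $h$ satisfy the following conditions.

**C1.** $L$ is a polynomial of degree two in $(v,u)$ whose coefficients are $C^\infty$ in $r\in S^d$, and its quadratic part is positive definite.

**C2.** $h>-\min L$.

An example is $L=|u|^2+|v|^2+1-z$ with $h>0$. Put $w=1+|v|^2+|u|^2$, so that $cw\le L+h\le Cw$. The *action* of a motion is

$$\mathcal A_h=\int_0^T(L+h)\,dt,$$

where the duration is free. With $\psi=(\xi,\eta)$ dual to $(q,v)$, put

$$\mathcal H=\xi\cdot v+\eta\cdot(\alpha+Bu)-L,\qquad H=\max_u\mathcal H .$$

The Pontryagin Hamiltonian $H$ is smooth on $P=T^*(TS^d)$. We call its trajectories *extremals* and its value their *energy*.

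Let $\mathrm{End}$ denote the final state, the initial state being fixed. If $\psi$ solves the adjoint equation $\dot\psi=-\mathcal H_{(q,v)}$, then in rescaled time

$$d\mathcal A_h-\psi(1)\,d\,\mathrm{End}=\delta T\int_0^1(h-\mathcal H)\,ds-T\int_0^1\mathcal H_u\,\delta u\,ds. \tag{4}$$

Hence the critical points of $\mathcal A_h$ on $\mathcal M(x,y)$ are exactly the projections of the extremals of energy $h$ from $x$ to $y$.

**Theorem 2.3.** *Let $d=1$, assume C1 and C2, and let $x,y$ be states off the horizon. For every non-empty word $\omega$, the action attains its minimum on $\{\gamma\in\mathcal M(x,y):\Theta(\gamma)=\omega\}$. A minimizer is a local minimizer in $\mathcal M(x,y)$ and lifts to an extremal of energy $h$.*

*Proof.* Inside an open half-circle every smooth curve is a motion. Each horizontal position can be crossed in either direction with $u=0$. So the set is non-empty, and by Lemma 2.2 it is open and closed under weak limits.

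On this set $\pi^2\le(\int|v|)^2\le T\int w$. Along a minimizing sequence, therefore, $T$ is bounded away from $0$ and $\infty$, and the controls are bounded in $L^2$. The action is weakly lower semicontinuous, so a weak limit is a minimizer. ∎

In particular, there are at least $2^k$ locally optimal swing-ups with $k\ge1$ passes over the top. To take limits of long minimizers we need to bound their costates.

The dilations $(q,v,\xi,\eta)\mapsto(q,sv,s^3\xi,s^2\eta)$, $s>0$, commute with changes of chart, so they act on $P$. Using a partition of unity $\chi_i$ on $S^d$, define

$$N=\sum_i\chi_i(r)\,\big(|v|^{12}+|\eta|^6+|\xi|^4\big)_{\text{chart }i},\qquad \rho=(1+N)^{1/12}.$$

The function $N$ is smooth and homogeneous of degree $12$. In each chart, $\rho$ is comparable to $1+|v|+|\eta|^{1/2}+|\xi|^{1/3}$.

**Lemma 2.4.** *Assume C1. For any extremal on $[0,T]$ with $\int|v|\,dt\ge1$,*

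$$\int_0^T\rho^{4/3}dt\le CW,\qquad \max\rho\le CW^{3/2},\qquad\text{where } W=\int_0^Tw\,dt.$$

*The constant $C$ does not depend on the extremal or on $T$.*

*Proof.* In a chart, the equations of motion, the adjoint equation and $B^{\mathsf T}\eta=L_u$ give

$$|\dot v|+|\lambda|\le Cw,\quad |\dot\xi|\le Cw(1+|\eta|),\quad |\dot\eta+\xi|\le C\sqrt w\,(1+|\eta|),\quad |z||\eta|\le C\sqrt w. \tag{5}$$

Let $I=[t_0,t_0+\tau]$ satisfy $\tau\int_Iw=\varepsilon$, where $\varepsilon<1$ is a small constant. Then $\tau\le\int_I\sqrt w\le\sqrt\varepsilon$. Hence $r(I)$ lies in one chart, and $|v|\le C/\tau$ on $I$.

Put $m=\max_I(|\eta|+\tau|\xi|)$. We claim that $m\le C\tau^{-3}$, and we may assume $m\ge1$. By (5), for $0\le s\le1$,

$$\tau\xi(t_0+s\tau)=\tau\xi(t_0)+O(\varepsilon m),\qquad \eta(t_0+s\tau)=\eta(t_0)-s\tau\xi(t_0)+O(\sqrt\varepsilon\,m).$$

So $\eta/m$ is within $O(\sqrt\varepsilon)$ of an affine function of $s$, and the norms of its two coefficients have a sum in $[1/3,1]$.

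Next put $\zeta=|z(t_0)|+\tau|\dot z(t_0)|+\tau^2/2$. By (2),

$$z(t_0+s\tau)=z(t_0)+s\tau\dot z(t_0)-s^2\tau^2/2+O(\varepsilon\max\nolimits_I|z|).$$

So $z/\zeta$ is within $O(\varepsilon)$ of a polynomial of degree at most two whose coefficients have absolute values summing to $1$.

These two families of polynomials are compact and do not contain zero. The integral over $[0,1]$ of the product of their norms therefore has a positive lower bound. Fixing $\varepsilon$ small enough, we obtain

$$c\,\tau^3m\le 2c\,\tau\zeta m\le\int_I|z||\eta|\,dt\le C\int_I\sqrt w\,dt\le C,$$

which proves the claim. It follows that

$$\rho\le C\tau^{-3/2}\ \text{ on } I,\qquad \int_I\rho^{4/3}dt\le C\tau^{-1}=C\varepsilon^{-1}\int_Iw\,dt .$$

Since $TW\ge1$, we can cover $[0,T]$ by consecutive intervals of this kind and one more ending at $T$. Summation gives the first inequality, and $\tau^{-1}\le W/\varepsilon$ gives the second. ∎

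**Theorem 2.5.** *Let $d=1$ and assume C1 and C2. The level $H=h$ contains a compact invariant set $\mathcal K$ such that every doubly infinite sequence of clockwise and counterclockwise passes is performed by a trajectory in $\mathcal K$. The topological entropy on $\mathcal K$ is positive.*

*Proof.* Take a minimizer in $\mathcal M(b,b)$ with a word of length $k$. In the $i$-th pass choose a moment $t_i$ when the rod is upright, and put $t_0=0$, $t_{k+1}=T$. These moments cut the motion into pieces. The *type* of a piece is the pair of sides on which it first and last meets the horizon. Each piece has the empty word, and the types determine the word of the whole motion.

For each of the four types fix a model motion in $\mathcal M(b,b)$ with the empty word, and let $C_0$ bound their actions. Call a piece *expensive* if its action exceeds $2C_0$.

Consider a maximal run of $n$ consecutive expensive pieces, with total action $S$. Each end of the run is an end of the whole motion or of an inexpensive piece. By Lemma 2.4, the velocity there is bounded by a constant. Replace the run by a motion to $b$ inside the upper half-circle, then the $n$ model motions of the same types, and then a motion from $b$ inside the upper half-circle. The two connecting motions can be chosen with total action at most a constant $C_1$. The word is unchanged, so

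$$S\le C_1+nC_0\le C_1+S/2 .$$

Thus the action of every piece is bounded independently of the word. Hence $c\le t_{i+1}-t_i\le C$, and $\rho\le C$ by Lemma 2.4.

Let $\mathcal K$ be the union of the complete trajectories in the compact set $\{H=h,\ \rho\le C\}$. Given a doubly infinite sequence, take minimizers for its central subwords and shift time so that the central moment $t_i$ is zero. Pass to a subsequence along which the extremals and all the moments $t_i$ converge. The first and last zeros of $z$ on each limit piece are simple, so types are preserved. The limit pieces have empty words by Lemma 2.2. The limit trajectory therefore performs the given sequence.

It remains to estimate the entropy. For each word of length $k$, take one of these trajectories that has this word on $[t_0,t_{k+1}]$, with $t_0=0$. Speeds are bounded and $t_{k+1}\le Ck$. So for some $T_k\le Ck$, at least $c2^k/k$ of them stay above the horizon between $t_{k+1}$ and $T_k$. These have distinct words on $[0,T_k]$.

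Lift the angle $q$ to $\mathbb R$, with $q(0)=\pi/2$. The word is determined by the list of the intervals of $\{\sin q<0\}$ that are visited, with consecutive repetitions deleted. Let $|\lambda|\le\lambda_0$ on $\mathcal K$. At the lowest point of each visit $\ddot z\ge0$, so $z\le-1/\lambda_0$ by (2).

If two of our trajectories satisfy $|q-q'|<1/\lambda_0$ on $[0,T_k]$, then each list is a subsequence of the other, and their words coincide. We have thus found $c2^k/k$ trajectories separated by a fixed distance in time $Ck$. ∎

By the variational principle, $\mathcal K$ carries an ergodic probability measure of positive entropy.

**Theorem 2.6.** *Let $d=1$ and let $L$ be analytic and satisfy C1. Then every analytic first integral $F$ on $P$ satisfies $dF\wedge dH\equiv0$.*

*Proof.* The deduction from positive entropy follows standard lines. Take $h$ as in C2 and a measure $\mu$ as above. It vanishes on each trajectory and on the set of equilibria. So it is carried by one component $\Sigma$ of $\{H=h,\ dH\ne0\}$. We first show that any analytic integral $F$ on $\Sigma$ is constant.

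By ergodicity, $\mu$ is carried by a level set $Z\subset\Sigma$ of $F$. Ruelle's inequality bounds the entropy by the sum of the positive Lyapunov exponents [21]. Applied in both directions of time, it gives a positive and a negative exponent. By Pesin's theorem [21], almost every point has smooth local stable and unstable manifolds. The integrals $H$ and $F$ are constant on them, since almost every point is recurrent. Together with the trajectory itself, this gives three curves in $Z$ with independent tangents at the point. Hence $\mu$ is carried by the set of points near which $Z$ is not a smooth surface.

If $F$ is not constant, stratification of the analytic set $Z$ places these points in a countable union of points and curves. They form an invariant set without equilibria, which therefore consists of countably many trajectories. This is a contradiction.

Now let $F_0=F$ be an analytic integral on $P$. Inductively, $F_{j+1}=(F_j-F_j|_\Sigma)/(H-h)$ is an analytic integral on the invariant open set $\{H\ne h\}\cup\Sigma$. So near a point of $\Sigma$, $F$ is a power series in $H-h$. Since $P$ is connected, $dF\wedge dH\equiv0$. ∎

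The method of control is essential here. For the pendulum with a torque, $\ddot q=u-\cos q$, the cost $L=\frac12(u-\cos q)^2+\frac12v^2$ satisfies C1, and the extremals solve the linear equation $q^{(4)}=\ddot q$.

## 3. Systems with two degrees of freedom

Let $d=2$. A pass over the top can now be slid off the side of the sphere, and $Y$ is connected. It is a torus with an essential circle collapsed, so $Y\simeq S^1\vee S^2$. Homology will take the place of connected components.

Call a motion *direct* if $z(t)\ne0$ for $t>0$. We divide the states into three sets:

$$A_1=\{z<0\},\qquad A_2=\{z=0,\ \dot z\le0\},\qquad A_3=\{z>0\}\cup\{z=0,\ \dot z>0\}.$$

**Lemma 3.1.** *Let the states $x$ and $y$ depend continuously on a point of a metric space. Suppose that $x$ takes values in one set $A_i$, and that $y$ is below the horizon if $i=1,2$ and above it if $i=3$. Then there is a continuous family of direct motions from $x$ to $y$. Any two such families are homotopic through such families.*

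*Proof.* Identify the relevant open hemisphere with $\mathbb R^2$. By (3), the motions inside it are all the curves of Sobolev class $H^2$. Such a curve with given end states is determined by its duration and its difference from the cubic Hermite interpolant. After rescaling, these data range over the convex set $(0,\infty)\times H^2_0([0,1],\mathbb R^2)$. This proves the lemma when $x$ is never on the horizon.

In general, a motion from $x$ lies in the open hemisphere for $0<t\le2\delta$, with $\delta>0$ locally uniform in $x\in A_i$ and in the control. For $A_1$ and $A_3$ this follows from continuity of $z$ and $\dot z$. For $A_2$ it follows from Lemma 2.1(a) and (b). A partition of unity lets us choose $\delta$ as a continuous function of the parameter. For existence, use the zero control on $[0,\delta]$ and then the case already proved.

Now let a family $\gamma$ with control $u$ be given. Let $\gamma_s$ be the motion from $x$ with control $su$, $0\le s\le1$, and choose $\delta<T/2$ suitable for all $s$. Take a cut-off function $\chi(t/\delta)$ equal to $1$ for $t\le\delta$ and to $0$ for $t\ge2\delta$. The curves $\chi\gamma_s+(1-\chi)\gamma$ deform the family to one with zero control on $[0,\delta]$. For two families we use the same $\delta$. They then agree on $[0,\delta]$, and the first case applies to the remaining parts. ∎

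**Theorem 3.2.** *For the spherical pendulum, the map $\Theta\colon\mathcal M(a,a)\to J(Y)$ is a homotopy equivalence. Moreover,*

$$\mathcal M(a,a)\simeq\Omega(S^2\vee S^3),\qquad \mathcal M(a,b)\simeq S^1\times\Omega(S^2\vee S^3),$$

*where $\Omega$ denotes the based loop space. The groups $H_n(\mathcal M(a,a);\mathbb Z)$, $n\ge0$, are free, and their ranks are the Fibonacci numbers $1,1,2,3,5,\dots$*

*Proof.* Let $E$ be the space of all motions ending at $a$. Solving backwards identifies it with $(0,\infty)\times L^2$, so it is contractible. Write $E[A]$ for the motions in $E$ that start in $A$, and put $\mathcal M=E[a]$.

*Step 1.* Put $o=a$ for $i=1,2$ and $o=b$ for $i=3$. Fix a continuous family of direct motions $m_x$ from $x\in A_i$ to $o$. We claim that for every $A\subset A_i$ the map

$$A\times E[o]\to E[A],\qquad (x,\gamma)\mapsto m_x*\gamma, \tag{6}$$

is a homotopy equivalence.

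For $\gamma\in E[A]$ starting at $x$, choose continuously a time $\delta>0$, smaller than the durations of $\gamma$ and $m_x$, such that $\gamma|_{[0,\delta]}$ is direct. Choose continuously a direct motion $n_\gamma$ from $o$ to the state $\gamma(\delta)$. The proposed inverse is $\gamma\mapsto(x,\,n_\gamma*\gamma|_{[\delta,T]})$.

One composition replaces $\gamma|_{[0,\delta]}$ by the direct motion $m_x*n_\gamma$. The other prefixes a direct loop at $o$ to an element of $E[o]$. In both cases a direct initial segment is replaced by another direct motion with the same ends. By Lemma 3.1, both compositions are homotopic to the identity.

*Step 2.* Let $A_\pm=\{z=0,\ \pm\dot z>0\}\simeq S^1$. For a motion in $E[b]$, the first zero of $z$ is simple and depends continuously on the motion. Discarding the part before this zero gives a map $E[b]\to E[A_-]$. The discarded part, reversed in time, is an arbitrary direct motion from the corresponding state of $A_+$ to $b$. By Lemma 3.1, the map is a homotopy equivalence. With (6) this gives

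$$E[b]\simeq S^1\times\mathcal M. \tag{7}$$

*Step 3.* By Lemma 2.1(c) and time reversal, the initial state is a submersion on $E$. So $E[z=0]$ is a hypersurface in $E$, and $E[z=\dot z=0]$ is a hypersurface in $E[z=0]$. These hypersurfaces have collars. In particular, each closed side is homotopy equivalent to its interior. The sets $A_1$, $A_3$ and $\{z>0\}$ are contractible, so (6) gives

$$E[z\le0]\simeq\mathcal M,\qquad E[z\ge0]\simeq E[A_3]\simeq E[b].$$

By (6), the inclusion $E[z=\dot z=0]\subset E[A_2]$ is an equivalence. Hence $E[z=0]$ deformation retracts onto $E[z=0,\dot z\ge0]$, and

$$E[z=0]\simeq E[A_+]\simeq S^1\times E[b].$$

The maps (6) for $A_+$ and $A_3$ commute with inclusion. Therefore the inclusion $E[z=0]\subset E[z\ge0]$ corresponds to the projection $S^1\times E[b]\to E[b]$.

Since $E$ is contractible, the Mayer–Vietoris sequence gives an isomorphism

$$\tilde H_n(S^1\times E[b])\to\tilde H_n(\mathcal M)\oplus\tilde H_n(E[b]).$$

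Its second component is induced by the projection and has kernel $H_{n-1}(E[b])$. This kernel is mapped isomorphically onto the first summand. By (7),

$$\tilde H_n(\mathcal M)\cong H_{n-1}(\mathcal M)\oplus H_{n-2}(\mathcal M).$$

Thus $\mathcal M$ is connected, and its homology groups are free with Fibonacci ranks.

*Step 4.* For a point $x$ of the horizon, Lemma 3.1 and time reversal give a motion $\gamma_x$ from $a$ to $b$, continuous in $x$, that meets the horizon only at the state $(x,\mathbf e)$. Let $\beta(x,y)\in\mathcal M$ be $\gamma_x$ followed by the reversal of $\gamma_y$. Then $\Theta\circ\beta$ is the quotient map $S^1\times S^1\to Y$, which is onto in homology. Concatenation gives maps

$$\beta_k\colon(S^1\times S^1)^k\to\mathcal M. \tag{8}$$

The ring $H_*(J(Y))$ is the tensor algebra on the free group $\tilde H_*(Y)$, and $J(Y)\simeq\Omega\Sigma Y$; see [20] and [22, §§3.C, 4.J]. Here there are two generators, of degrees $1$ and $2$, so the ranks are again the Fibonacci numbers. Since $\Theta$ is multiplicative, the image of $(\Theta\circ\beta_k)_*$ contains all tensors of length at most $k$. In each degree, $\Theta_*$ is thus a surjection between free abelian groups of the same finite rank, hence an isomorphism.

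By Step 1 and time reversal, a direct loop at $a$ is a two-sided homotopy unit in $\mathcal M$. So $\mathcal M$ and $J(Y)$ are connected H-spaces of CW homotopy type. An integral homology isomorphism between such spaces is a homotopy equivalence [22, Proposition 4.74]. Finally, $\Sigma Y\simeq S^2\vee S^3$, and reversal identifies $\mathcal M(a,b)$ with $E[b]$. ∎

We now pass from homology to dynamics. The cost need not be symmetric, so there need not be an invariant planar subsystem to which Theorem 2.5 applies.

**Theorem 3.3.** *For the spherical pendulum, under C1 and C2, the level $H=h$ carries an ergodic invariant probability measure of positive entropy. Almost every trajectory is defined for all time.*

*Proof. Step 1: counting extremals.* Fix a small ball $O$ of states whose closure is below the horizon and whose positions are at distance greater than $1$ from the lowest point. Let $x\in O$ and $h'\in[h,h+1]$. Append to the family (8) a direct motion from $a$ to $x$. The resulting family lies in $\{\mathcal A_{h'}\le Ck\}\subset\mathcal M(a,x)$, with $C$ independent of $x,h',k$. Applying $\Theta$ shows that any subset containing this family has total Betti number at least $2^k$.

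On a sublevel set of $\mathcal A_{h'}$, the duration is bounded away from $0$ and $\infty$ and the control is bounded in $L^2$. In particular, sublevel sets are complete.

To check the Palais–Smale condition, let the action be bounded along a sequence and let $d\mathcal A_{h'}-\psi_n(1)\,d\,\mathrm{End}\to0$. Pass to a weakly convergent subsequence. The variational equation is also affine in $u$, so the operators $d_u\mathrm{End}$ converge in norm. Their limit is surjective, and hence the multipliers $\psi_n(1)$ are bounded. The adjoint solutions $\psi_n$ are then bounded in $W^{1,1}$, so a subsequence converges in $L^2$. By (4), $L_u-B^{\mathsf T}\eta_n\to0$ in $L^2$. Since $L_{uu}$ is invertible, the controls converge strongly.

At a critical point, the Hessian is the form $T\int L_{uu}(\delta u,\delta u)$ plus a compact form. So it is Fredholm and has finite index. Consider the map between five-dimensional manifolds

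$$G\colon(\psi(0),T)\mapsto(\text{state at time }T,\ H),$$

defined by the extremals that start at $a$. Linearizing (4) shows that a kernel vector of the Hessian comes from a solution of the linearized Hamiltonian system that changes neither the end states nor the energy. It therefore comes from $\ker dG$. By Sard's theorem, all critical points are nondegenerate for almost every $(x,h')$.

Under these conditions the Morse inequalities [23] bound the total Betti number of a regular sublevel set by its number of critical points. So there is a constant $C_2$ such that

$$\text{for almost every }(x,h'),\text{ at least }2^k\text{ extremals of energy }h'\text{ join }a\text{ to }x\text{ with }W\le C_2k. \tag{9}$$

*Step 2: compactification.* Give a new variable $\sigma$ weight $1$ under the dilations. The set

$$\bar P=\{N+\sigma^{12}=1\}\subset P\times\mathbb R$$

is a closed smooth manifold transverse to them. Projection along the dilations identifies $P=P\times\{1\}$ with $\bar P\cap\{\sigma>0\}$, and there $\sigma=1/\rho$.

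By C1 and (3), $H$ is a polynomial in $(v,\xi,\eta)$ of weighted degree at most $4$. The symplectic form has degree $3$. So the Hamiltonian field is a finite sum $X=\sum_{j\le1}X_j$, where $X_j$ is homogeneous of degree $j$.

The field $\hat X=\sum\sigma^{1-j}X_j$ is smooth and homogeneous of degree $1$. Restrict it to $\bar P$ and project it to $T\bar P$ along the dilations. This gives a $C^\infty$ flow $\Phi^s$ on $\bar P$, which on $P$ is the Hamiltonian flow in the time $ds=\rho\,dt$. Along it $d\sigma/ds=-\sigma\hat XN/12$. Hence $P$ is invariant and

$$|d\log\rho/ds|\le C. \tag{10}$$

*Step 3: separated trajectories.* Call an extremal *$k$-admissible* if it joins $a$ to $O$, has energy in $[h,h+1/k]$, and has $W\le C_2k$. By Lemma 2.4, it satisfies

$$\int ds\le\int\rho^{1/3}ds\le Ck,\qquad \rho\le Ck^{3/2}. \tag{11}$$

Let $\Lambda\subset\bar P$ be the smooth four-sphere $\{r=-\mathbf e,\ v=0\}$, and define $\kappa(y,\theta)=\Phi^\theta(y)$ on $\Lambda\times[0,1]$. Let $Z_{k,n}$ be the set of $(y,\theta)$ such that $y\in P$ and its trajectory over the $s$-interval $[0,n+\theta]$ is $k$-admissible.

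By (9), the final states and energies of these trajectories cover almost all of $O\times[h,h+1/k]$ at least $2^k$ times. In a fixed metric on $\bar P$, the derivatives of the state and of $H$ are bounded by a constant times a power of $\rho$. The area formula and (11) therefore give, for large $k$, an integer $n=n_k\le Ck$ with

$$\operatorname{vol}\big(\Phi^n\circ\kappa|_{Z_{k,n}}\big)\ge2^kk^{-C}.$$

Here the five-dimensional volume is counted with multiplicity. The whole volume of $\Phi^n\circ\kappa$ is at most $Ce^{Cn}$, so also $n\ge ck$.

We use Yomdin's local volume estimate [19, 5]. Let $g$ be a $C^\infty$ self-map of a closed manifold, and $\kappa$ a $C^\infty$ map of a cube into it. For every $\delta>0$ there is $\varepsilon>0$ such that, for all large $n$, the volume of $g^n\circ\kappa$ on the $\kappa$-preimage of any Bowen $(n,\varepsilon)$-ball is at most $e^{\delta n}$.

Cover $\Lambda\times[0,1]$ by finitely many cubes, and apply this to $g=\Phi^1$ with a small $\delta$. Let $Q_k$ be a maximal $(n,\varepsilon)$-separated subset of $\kappa(Z_{k,n})$. The Bowen balls centred on $Q_k$ cover $\kappa(Z_{k,n})$. Hence $|Q_k|\ge(3/2)^k\ge e^{cn}$ for large $k$.

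*Step 4: the measure.* Let $\mu$ be a weak limit point of

$$\mu_k=\frac1{n_k|Q_k|}\sum_{y\in Q_k}\sum_{j=0}^{n_k-1}\delta_{\Phi^jy}.$$

By Misiurewicz's argument [24, Lemma 4.5.2], a measure obtained in this way from separated sets is $\Phi^1$-invariant and has entropy at least $\liminf n_k^{-1}\log|Q_k|$. This number is positive.

By (10), (11) and $n_k\ge ck$, we have $\int\sigma^{-1/3}d\mu_k\le C$. By lower semicontinuity the same bound holds for $\mu$, so $\mu\{\sigma=0\}=0$. Thus $\mu$ is carried by $P$. Since the energies tend to $h$, it is carried by $\{H=h\}$.

Average $\mu$ over $\Phi^s$, $0\le s\le1$, which preserves the entropy, and take an ergodic component $\mu'$ of positive entropy. By Birkhoff's theorem, the original time $t=\int\sigma\,ds$ runs over all of $\mathbb R$ along $\mu'$-almost every trajectory. The probability measure proportional to $\sigma\mu'$ is invariant and ergodic for the Hamiltonian flow. By Abramov's formula [25], its entropy is that of $\mu'$ divided by $\int\sigma\,d\mu'$, and so is positive. ∎

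Finally, let the pivot be a cart of mass $m_0>0$, moved along a horizontal line or plane by a force $f$. If $r_{\mathrm h}$ is the horizontal part of $r$, then (1) holds with

$$(m_0I+r_{\mathrm h}r_{\mathrm h}^{\mathsf T})\,u=f+(|v|^2-z)\,r_{\mathrm h}. \tag{12}$$

We keep $(r,v)$ as the state. Thus the position and velocity of the cart are neither prescribed nor penalized.

**Theorem 3.4.** *Theorems 2.3, 2.5 and 2.6 (for $d=1$) and Theorems 3.2 and 3.3 (for $d=2$) hold for system (1), (12) with control $f$, where C1 and C2 are imposed on $L(r,v,f)$.*

*Proof.* The proofs use only the following properties of the equations: analyticity, reversibility, the form (3), equation (2) with $|\lambda|\le Cw$, and bounded velocities for bounded durations and $L^2$ norms of the control.

The matrix in (12) is invertible, and the right-hand side is affine in $f$ and is even and quadratic in $v$. This gives all the properties except the last. The last follows from

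$$\frac d{dt}\left(\frac{|v|^2}2-\frac{|\dot r_{\mathrm h}|^2}{2(1+m_0)}+z\right)=-\frac{\langle f,\dot r_{\mathrm h}\rangle}{1+m_0},$$

since the quadratic form on the left is positive definite. ∎

## 4. Conclusion and discussion

The most restrictive assumption is C1. Positive definiteness in the velocity makes the action control the quantity $W$ in Lemma 2.4. It excludes the cost $|u|^2$ studied in [15]. The polynomial form of the cost is what gives a smooth compactification in Theorem 3.3. Lemma 2.2 and Theorem 3.2 involve no cost at all.

Condition C2 leaves out the level $h=-\min L$. For the usual regulator costs, this is the level of the stable manifold studied in [13, 14]. Also, our chaotic trajectories are extremals and in general are not globally optimal, so the results do not assert that an optimal feedback is chaotic.

For the spherical pendulum we have proved less than for the planar one. We do not know whether the measure in Theorem 3.3 can always be chosen with compact support, and we have not proved an analogue of Theorem 2.6.

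The word remains a homotopy invariant when the control is bounded, but our constructions of motions use unrestricted controls. It would be interesting to know how much of the homology in Theorem 3.2 survives under a given bound on the acceleration of the pivot.
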